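# A Convex Variational Principle with Lexicographic Weights for Hamilton-Jacobi Equations and Applications to Min-Max Control Problems and Vectorial Games

Claude

*Autonomous unpublished manuscript*

We prove that every bounded Lipschitz viscosity solution of a first order evolutive Hamilton-Jacobi equation is the limit of almost minimizers of convex integral functionals. The Hamiltonian only has to be bounded and uniformly continuous for bounded gradients, and no convexity of the data is assumed. The integrand is local and fixed. Only a weight $e^{t/\varepsilon}$ varies, and it ranks the instants of time lexicographically as $\varepsilon\to0$. For differential games with bounded Lipschitz data, whose dynamics and running cost are separated in the controls, the integrand is explicit and we obtain an error estimate of optimal order $\varepsilon$. When a nondegenerate additive noise acts on such a game, the principle is exact for a fixed $\varepsilon$ and extends to vector costs. The game then has a feedback saddle point, and its lexicographic value is the difference of the values of two linear programs.

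**Keywords:** Lexicographic order, nonconvex Hamilton-Jacobi equations, hidden convexity, vectorial games, occupation measures.

**2020 Mathematics Subject Classification:** 49L25, 49N70, 35F21, 49J45, 90C29.

## 1. Introduction

Let $\lesssim$ be the lexicographic order of $\mathbb R^n$ and $\prec$ its strict part. This order can be read from weighted sums:

$$x\prec y\iff \sum_i e^{-i/\varepsilon}x_i<\sum_i e^{-i/\varepsilon}y_i\quad\text{for all small }\varepsilon>0.$$

In most of this paper the index $i$ is replaced by time. We show that priorities in time turn min-max problems into convex minimization problems.

Our equation is

$$W_t+H(t,z,DW)=0\ \text{ in }(0,T)\times\mathbb R^d,\qquad W(T,\cdot)=l. \tag{1}$$

Its link with games is the following classical result [9].

**Theorem 1.1.** (Evans-Souganidis) *Consider a game with compact control sets $U,V$, dynamics $f_0(t,z,u,v)$, running cost $h_0(t,z,u,v)$ and terminal cost $l$, all bounded, uniformly continuous and Lipschitz in $z$. Let $u$ minimize and $v$ maximize. Then the lower and upper values in nonanticipative strategies are bounded and Lipschitz. They are the viscosity solutions of (1) for $H=\max_v\min_u(f_0\cdot p+h_0)$ and $H=\min_u\max_v(f_0\cdot p+h_0)$, respectively.*

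With a single player, $H$ is convex or concave in $p$, and the problem is equivalent to a convex one, for instance on occupation measures [11, 18, 20]. Goreac and Serea [13], and then Caroff and Serea [4] for lexicographic costs, sought such a convex structure for two players. Their linearized game is played in open loop, so its value is in general not the solution of (1). The difficulty with strategies is that neither the subsolutions nor the supersolutions of (1) need form a convex set.

In the first part of the paper we take a function $F(t,z,q,p)$ which is convex in $(q,p)$, and we minimize

$$E_\varepsilon(\varphi)=\int_0^T\!\!\int_{\mathbb R^d}\rho\,F(t,z,\varphi_t,D\varphi)\,dz\,dt,\qquad \rho=e^{t/\varepsilon-|z|}, \tag{2}$$

under the condition $\varphi(T,\cdot)=l$. Later instants have priority, so at time $t$ only $\varphi_t$ is left to optimize. This suggests (1) with $-H=\arg\min_qF$, an equation which may have many almost everywhere solutions. We prove that the limit $\varepsilon\to0$ selects the viscosity solution, whenever a bounded Lipschitz one exists (Theorem 3.1). We also prove that every $H$ which is bounded and uniformly continuous for bounded $p$ comes from a convex $F$ (Proposition 2.3). For example, the nonconvex equation $W_t+W_x^2-W_y^2=0$ comes from

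$$F=\max\{\varphi_t+2\varphi_x^2,\ -\varphi_t+2\varphi_y^2\}.$$

The second part concerns games with bounded Lipschitz data whose dynamics and running cost are separated in the controls. There $F$ is a maximum of explicit affine functions, and the error is of order $\varepsilon$ (Theorem 4.1). With a nondegenerate additive noise there is no error at all, even for vector costs. This gives an exact linearization of the vectorial feedback game (Theorem 5.1). The weights have a range $e^{T/\varepsilon}$, and we make no claim about numerical efficiency.

Several ideas come from earlier work. Exponential weights in time were used by Ilmanen [16], De Giorgi [7] and Mielke and Ortiz [19] for evolutions driven by an energy. Geometric weights reduce the evaluation of a monotone circuit, which is a finite game, to a maximal flow problem [12]. Theorem 4.1 can be viewed as a continuous counterpart of that reduction. Minimization of an $L^1$ residual is studied for convex Hamiltonians in [14], and Brenier [2] solves the Burgers equation by concave maximization. Apart from the Hopf formulas, variational formulas are known for special nonconvex equations, see [6]. To our knowledge, no convex variational principle was available for a general Hamiltonian. Truncation against a calibrated competitor, inf-convolution and the divergence bound (11) are classical tools.

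Section 2 introduces the integrands and a truncation lemma. The general principle is proved in Section 3. Section 4 gives the rate for separated games, and Section 5 treats vector costs.

## 2. Preliminaries

### 2.1. Convex integrands and their Hamiltonians

We write $Q=[0,T]\times\mathbb R^d$, $X=(t,z)$, $P=(q,p)$ and $\nabla\varphi=(\varphi_t,D\varphi)$. The closed ball of radius $r$ about the origin is $B_r$.

A continuous function $W$ with $W(T,\cdot)=l$ is a viscosity solution of (1) if, at every interior point $X$, we have $q+H(X,p)\le0$ for all Fréchet subgradients $(q,p)$ and $q+H(X,p)\ge0$ for all supergradients.

**Definition 2.1.** A *Hamiltonian* is a function $H\colon Q\times\mathbb R^d\to\mathbb R$ which is bounded and uniformly continuous on each $Q\times B_r$. A function $F\colon Q\times\mathbb R^{1+d}\to\mathbb R$ *generates* $H$ if it is convex in $P$, bounded and Lipschitz on each $Q\times B_r$, and if for all $r,\delta>0$

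$$\inf\{F(X,q,p)-F(X,-H(X,p),p)\ :\ X\in Q,\ |p|\le r,\ |q+H(X,p)|=\delta\}>0. \tag{3}$$

**Remark 2.2.** (i) Condition (3) says that $-H$ is the unique minimizer of $F$ in $q$, with some uniformity. Suppose that $F$ is locally Lipschitz, convex in $P$, periodic in $z$, and always has a unique minimizer in $q$. Then this minimizer is continuous, and $F$ generates a Hamiltonian by compactness.

(ii) If $F$ generates $H$, then $\check F(X,P)=F(X,-P)$ generates $\check H(X,p)=-H(X,-p)$. If $W$ solves (1), then $-W$ solves (1) for $\check H$ and $-l$.

**Proposition 2.3.** *Every Hamiltonian is generated by some $F$.*

**Proof.** For $i\ge1$, mollification and a cut-off give a smooth function $H_i$, bounded together with its derivatives, such that $|H_i-H|\le1/i$ on $Q\times B_{i+1}$. Choose $m_i\geq 0$ such that $m_i|p|^2\pm H_i$ are convex in $p$. The function $\sup_X|H_i-H|$ is locally bounded in $p$. Hence there is a finite convex function $\kappa_i\ge0$, vanishing on $B_i$, such that $|H_i-H|\le 1/i+\kappa_i(p)$ everywhere. Put

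$$F_i(X,q,p)=m_i|p|^2+\max\{\kappa_i(p),\ |q+H_i(X,p)|-1/i\}.$$

This is a maximum of three functions which are convex in $P$. For fixed $(X,p)$ it is minimal at $q=-H(X,p)$. If $|p|\le i$ and $|q+H|=\delta$, it exceeds this minimum by at least $\delta-2/i$.

Choose $c_i>0$ such that $c_iF_i$ has supremum norm and Lipschitz constant at most $2^{-i}$ on $Q\times B_i$. Then $F=\sum_ic_iF_i$ generates $H$. $\square$

Let $j_\sigma$ be a standard mollifier supported in $B_\sigma$, and let $F^\sigma$ be the convolution of $F$ with $j_\sigma$ in the variable $P$. Suppose that $F(X,\cdot)$ is $\Lambda$-Lipschitz on $P_0+B_\sigma$. Averaging the subgradient inequalities over this ball gives

$$F(X,P)\ge F(X,P_0)+D_PF^\sigma(X,P_0)\cdot(P-P_0)-2\Lambda\sigma\quad\text{for all }P. \tag{4}$$

### 2.2. Barriers

From now on $F$ generates $H$, $W$ is a bounded Lipschitz viscosity solution of (1), and $0<\varepsilon\le1$. Let $\mathcal K_R$ be the convex set of $R$-Lipschitz functions $\varphi$ on $Q$ with $\varphi(T,\cdot)=l$. For $R=\infty$ every finite Lipschitz constant is allowed.

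**Definition 2.4.** A *barrier* for $(F,W)$ with positive parameters $(\delta,c,\theta)$ consists of a Lipschitz function $\Psi$ with $W\le\Psi\le W+\delta$ and of bounded measurable maps $\xi\colon Q\to\mathbb R^{1+d}$ and $N\colon Q\to[0,\infty)$ such that:

(i) for almost every $X$ and all $P$,
$$F(X,P)\ge F(X,\nabla\Psi)+\xi\cdot(P-\nabla\Psi)-N;$$

(ii) for every Lipschitz $\chi\ge0$ with $\chi(T,\cdot)=0$,
$$\int_Q\rho\Big(\xi\cdot\nabla\chi-\frac{N\chi}{\theta}\Big)\ge\frac c\varepsilon\int_Q\rho\chi.$$

The defect $N$ is allowed because $F$ need not be smooth. It is absorbed by truncating gradually.

**Lemma 2.5.** *Assume that $(F,W)$ and $(\check F,-W)$ have barriers with parameters $(\delta,c,\theta)$, Lipschitz constants at most $R$ and defects at most $N_0$. Put $s=\theta(T+1)/\varepsilon$. Then $\inf_{\mathcal K_R}E_\varepsilon>-\infty$ and, for every $\varphi\in\mathcal K_R$,*

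$$\frac c\varepsilon\int_Q\rho\,(|\varphi-W|-\delta-s)_+\le E_\varepsilon(\varphi)-\inf_{\mathcal K_R}E_\varepsilon+C_dN_0e^{-1/\varepsilon}. \tag{5}$$

**Proof.** Define a Lipschitz function $\vartheta$ by $\vartheta(r)=0$ for $r\le0$ and $\vartheta'(r)=\min\{1,e^{(r-s)/\theta}\}$ for $r>0$. Then

$$(r-s)_+\le\vartheta(r)\le r_+,\qquad \vartheta'\le\vartheta/\theta+e^{-(T+1)/\varepsilon}.$$

Let $(\Psi,\xi,N)$ be the barrier for $(F,W)$. Put $\chi=\vartheta(\varphi-\Psi)$ and $\lambda=\vartheta'(\varphi-\Psi)$, with $\vartheta'(0)=0$. We have $\chi(T,\cdot)=0$ and, almost everywhere,

$$\nabla(\varphi-\chi)=(1-\lambda)\nabla\varphi+\lambda\nabla\Psi.$$

Convexity and (i) give

$$\begin{aligned}F(X,\nabla\varphi)-F(X,\nabla(\varphi-\chi))&\ge\lambda\big(F(X,\nabla\varphi)-F(X,\nabla\Psi)\big)\\&\ge\xi\cdot\nabla\chi-\lambda N\\&\ge\xi\cdot\nabla\chi-N\chi/\theta-N_0e^{-(T+1)/\varepsilon}.\end{aligned}$$

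We integrate against $\rho$, using (ii) and $\int_Q\rho\le C_de^{T/\varepsilon}$.

This operation changes $\varphi$ only where $\varphi>W$, and it leaves the new function above $W$ there. The second barrier acts in the same way where $\varphi<W$. Together they produce $\hat\varphi\in\mathcal K_R$ with $|\hat\varphi-W|\le\delta+s$ and

$$E_\varepsilon(\varphi)-E_\varepsilon(\hat\varphi)\ge\frac c\varepsilon\int_Q\rho|\varphi-\hat\varphi|-C_dN_0e^{-1/\varepsilon}.$$

Finally, apply (4) with $P_0=0$ and $\sigma=1$. The field $D_PF^1(X,0)$ is bounded and Lipschitz, so an integration by parts bounds $E_\varepsilon(\hat\varphi)$ from below in terms of $\|\hat\varphi\|_\infty$. Thus the infimum is finite, and (5) follows. $\square$

## 3. The variational principle

**Theorem 3.1.** *Let $F$ generate $H$. Let $W$ be a bounded viscosity solution of (1) which is $L$-Lipschitz, with $L\ge1$, and let $L+1\le R\le\infty$. Then:*

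(1) *For small $\varepsilon$, the convex functional $E_\varepsilon$ is bounded below on $\mathcal K_R$. If $\varphi_\varepsilon\in\mathcal K_R$ and $E_\varepsilon(\varphi_\varepsilon)\le\inf_{\mathcal K_R}E_\varepsilon+1$, then*
$$\lim_{\varepsilon\to0}\int_Q\rho\,(|\varphi_\varepsilon-W|-\delta)_+=0\quad\text{for every }\delta>0.$$
*In particular $\varphi_\varepsilon\to W$ in $L^1_{loc}(Q)$.*

(2) *If $R<\infty$, minimizers exist and converge to $W$ locally uniformly.*

**Proof.** Fix $\delta\in(0,1)$. We construct a barrier for $(F,W)$. For small $\alpha>0$ put

$$W^\alpha(X)=\min_{Y\in Q}\Big\{W(Y)+\frac{|X-Y|^2}{2\alpha}\Big\},\qquad t_\alpha=3L\alpha+\Big(1-\frac{6L\alpha}T\Big)t,$$

$$\Psi(t,z)=W^\alpha(t_\alpha,z)+\delta(T-t)+\delta.$$

The function $\Psi$ is semiconcave with constant $1/\alpha$. A minimizer $Y$ for the point $(t_\alpha,z)$ lies within $2L\alpha$ of it, hence in the interior of $Q$. Where $W^\alpha$ is differentiable, its gradient $(q,p)$ is a subgradient of $W$ at $Y$. Therefore $|(q,p)|\le L$ and $q+H(Y,p)\le0$. By the uniform continuity of $H$ we can fix $\alpha$ so small that

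$$W\le\Psi\le W+(T+2)\delta,\qquad|\nabla\Psi|\le L+1,\qquad\Psi_t+H(X,D\Psi)\le-\delta/2\quad\text{a.e.}$$

Let $\Lambda$ be a Lipschitz constant of $F$ on $Q\times B_{L+2}$. By (3) and convexity, there is $c_1>0$ such that $\partial_qF\le-c_1$ whenever $|p|\le L+2$ and $q+H\le-\delta/4$. Fix $\sigma\in(0,1)$ so small that these conditions hold on $\nabla\Psi(X)+B_\sigma$ for almost every $X$, and that $8\Lambda\sigma(T+1)\le c_1\delta$. Define

$$\xi=D_PF^\sigma(X,\nabla\Psi),\qquad N=2\Lambda\sigma,\qquad\theta=8\Lambda\sigma\varepsilon/c_1.$$

Property (i) of Definition 2.4 follows from (4). Moreover $|\xi|\le\Lambda$, and the time component satisfies $\xi_0\le-c_1$.

We claim that $\operatorname{div}_X\xi\le C_1$ in the sense of distributions in the interior of $Q$, with $C_1$ independent of $\varepsilon$. On $Q\times B_{L+1}$ the map $D_PF^\sigma$ is Lipschitz in $X$, and $D^2_PF^\sigma$ is bounded and positive semidefinite. The mollifications of $\Psi$ have Hessians at most $I/\alpha$, so the chain rule gives the claim for them. It passes to the limit because their gradients converge almost everywhere.

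Let $\chi$ be as in Definition 2.4. Test the claim with $\rho\chi\min\{1,t/r\}$ and let $r\to0$. Since $\xi_0\le0$, we get $\int\xi\cdot\nabla(\rho\chi)\ge-C_1\int\rho\chi$. We also have $-\xi\cdot\nabla\rho\ge(c_1/\varepsilon-\Lambda)\rho$. Hence, for small $\varepsilon$,

$$\int_Q\rho\Big(\xi\cdot\nabla\chi-\frac{N\chi}\theta\Big)\ge\Big(\frac{c_1}\varepsilon-\Lambda-C_1-\frac{c_1}{4\varepsilon}\Big)\int_Q\rho\chi\ge\frac{c_1}{2\varepsilon}\int_Q\rho\chi.$$

We have obtained a barrier with parameters $((T+2)\delta,c_1/2,\theta)$, for which $s\le\delta$. By Remark 2.2(ii) the construction applies to $(\check F,-W)$, and the constants can be chosen the same. Lemma 2.5 gives

$$\int_Q\rho\,(|\varphi_\varepsilon-W|-(T+3)\delta)_+=O(\varepsilon).$$

As $\delta$ is arbitrary, assertion (1) follows.

For $R<\infty$, the set $\mathcal K_R$ is compact for locally uniform convergence. This convergence implies weak-$*$ convergence of the gradients, so $E_\varepsilon$ is lower semicontinuous by convexity. Minimizers therefore exist. On $\mathcal K_R$, convergence in $L^1_{loc}$ is locally uniform, which proves (2). $\square$

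Proposition 2.3 and Theorem 1.1 now give the following consequence. No Isaacs condition is needed.

**Corollary 3.2.** *For every Hamiltonian $H$ there is a convex integrand $F$, independent of $l$ and $\varepsilon$, such that Theorem 3.1 applies to all bounded Lipschitz viscosity solutions of (1). This includes the lower value and the upper value of every game in Theorem 1.1.*

## 4. Application to min-max control problems

### 4.1. Separated dynamics

Let $U,V$ be compact subsets of Euclidean spaces. We consider the system and the cost

$$\dot z=f(t,z,u)+g(t,z,v),\qquad\int_{t_0}^T\big(h(t,z,u)+k(t,z,v)\big)\,dt+l(z_T). \tag{6}$$

All the data are bounded, continuous, and Lipschitz in $(t,z)$ uniformly in the controls. Let $M>0$ be a bound for $|f|$ and $|g|$. The dynamics of [4, 13] correspond to the case where $f$ and $g$ act on different coordinates. Put

$$a(X,p)=\max_{v}(g\cdot p+k),\qquad b(X,p)=\max_u(-f\cdot p-h).$$

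The value $W$ solves (1) with $H=a-b$. This Hamiltonian is generated by

$$F=\max\Big\{\frac q2+a,\ -\frac q2+b\Big\}=\frac{a+b+|q+H|}2=-\frac q2+b+(q+H)_+. \tag{7}$$

Minimizing $E_\varepsilon$ thus amounts to minimizing $\int_Q\rho w$ over the pairs $(\varphi,w)$ which satisfy the linear constraints

$$\tfrac12\varphi_t+f\cdot D\varphi+h\ge-w\quad(u\in U),\qquad\tfrac12\varphi_t+g\cdot D\varphi+k\le w\quad(v\in V).$$

Each constraint involves only one player.

### 4.2. The rate of convergence

In this subsection, $C$ and $O(\cdot)$ refer to constants which depend only on $d$, $T$, and the bounds and Lipschitz constants of the data.

**Theorem 4.1.** *Let $F$ be given by (7). There is $C$ such that, for $\varepsilon\le1/C$, $C\le R\le\infty$ and $\varphi\in\mathcal K_R$,*

$$\int_Q\rho\,(|\varphi-W|-C\varepsilon)_+\le C\varepsilon\Big(E_\varepsilon(\varphi)-\inf_{\mathcal K_R}E_\varepsilon+e^{-1/\varepsilon}\Big). \tag{8}$$

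*If $R<\infty$, then on any given compact subset of $Q$ the minimizers satisfy $|\varphi_\varepsilon-W|\le(C+1)\varepsilon$ for small $\varepsilon$.*

The barrier of Section 3 is too crude for this rate. We need an almost optimal relaxed feedback whose divergence is at least $-C/\tau$ when the accuracy is $\tau$, although $f$ is only Lipschitz. The next lemma provides it.

**Lemma 4.2.** *For $0<\tau<1/2$ there exist a $C$-Lipschitz function $\Psi$ and bounded Borel maps $\bar f\colon Q\to\mathbb R^d$ and $\bar h\colon Q\to\mathbb R$, with $\bar f$ Lipschitz in $z$ uniformly in $t$, such that:*

(i) *$(\bar f,\bar h)(X)$ belongs to the convex hull of $\{(f,h)(X,u):u\in U\}$;*

(ii) *$|\Psi-W|\le C\tau$;*

(iii) *$N:=F(X,\nabla\Psi)+\frac12\Psi_t+\bar f\cdot D\Psi+\bar h\le\tau^2\operatorname{div}_z\bar f+C\tau$ almost everywhere.*

**Proof.** *Step 1. Frozen coefficients.* Let $L$ be a Lipschitz constant of $W$. For $\zeta\in\mathbb R^d$ put

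$$\beta(t,\zeta,p)=(b(t,\zeta,\cdot)*j_\tau)(p)+\frac\tau2|p|^2.$$

This function is smooth in $p$, with $\tau I\le D_p^2\beta\le(C/\tau)I$. Let $\beta^*$ be its conjugate in $p$, and define

$$S(t,\zeta,x)=\min_y\Big\{W(t,y)+\tau\beta^*\Big(t,\zeta,\frac{x-y}\tau\Big)\Big\}.$$

The function $S$ is semiconcave in $x$. For a minimizer $y$, put $w=(x-y)/\tau$ and $p=D_w\beta^*(t,\zeta,w)$. Then $p$ is a subgradient of $W(t,\cdot)$ at $y$, so $|p|\le L$. Consequently $w=D_p\beta(t,\zeta,p)$ and $\beta^*(t,\zeta,w)=p\cdot w-\beta(t,\zeta,p)$ are bounded by $C$. It follows that $S$ is continuous and that $|S(t,\zeta,x)-W(t,x)|\le C\tau$.

For $(t',\zeta')$ near $(t,\zeta)$, the maximizer defining $\beta^*(t',\zeta',w)$ lies in $B_{L+1}$, where $\beta$ is $C$-Lipschitz in $(t,\zeta)$. Keeping the same $w$, we obtain for such $(t',\zeta')$

$$S(t',\zeta',x')-S(t,\zeta,x)\le W(t',y+x'-x)-W(t,y)+C\tau(|t'-t|+|\zeta'-\zeta|). \tag{9}$$

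This holds at every point and $S$ is continuous. Hence $S$ is $C$-Lipschitz in $(t,x)$ and $C\tau$-Lipschitz in $\zeta$.

Consider a point of differentiability of $S$ with $0<t<T$. There $D_xS=p$, and we put $q=S_t$. With $Y=(t,y)$, inequality (9) gives

$$W(Y')\ge W(Y)+(q,p)\cdot(Y'-Y)-C\tau|Y'-Y|-o(|Y'-Y|).$$

For small $r$, the function $W(Y')-(q,p)\cdot Y'+2C\tau|Y'-Y|^2/r$ therefore has an interior minimum on $Y+B_r$. At this minimum $W$ has a subgradient within $4C\tau$ of $(q,p)$. Since $H$ is Lipschitz for bounded $p$ and $|x-y|\le C\tau$, the viscosity inequality yields

$$q+H(t,x,p)\le C\tau. \tag{10}$$

Next we show that, for fixed $(t,\zeta)$,

$$\operatorname{div}_x\big[D_p\beta(t,\zeta,D_xS)\big]\le d/\tau\quad\text{in the sense of distributions.} \tag{11}$$

By Alexandrov's theorem [8], $S$ has a second order expansion at almost every $x$. The definition of $S$ gives $D_x^2S\le\tau^{-1}(D_p^2\beta)^{-1}$ there, so $\operatorname{tr}(D_p^2\beta\,D_x^2S)\le d/\tau$. For the mollifications of $S$, the corresponding traces are uniformly bounded above and converge almost everywhere to this one. Fatou's lemma gives (11).

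Let $\hat u(t,\zeta,p)$ be a Borel minimizer of $u\mapsto f(t,\zeta,u)\cdot p+h(t,\zeta,u)$. With $p=D_xS(t,\zeta,x)$, define

$$(f^\sharp,h^\sharp)(t,z;\zeta,x)=\int(f,h)\big(t,z,\hat u(t,\zeta,p-p')\big)\,j_\tau(p')\,dp'.$$

Put $\Delta=\tau+|z-x|+|z-\zeta|$. We have $D_pb=-f(t,\zeta,\hat u)$ wherever $b(t,\zeta,\cdot)$ is differentiable. Together with the Lipschitz continuity of the data, this gives

$$f^\sharp=-D_p\beta(t,\zeta,p)+O(\Delta),\qquad b(t,z,p)=-f^\sharp\cdot p-h^\sharp+O(\Delta). \tag{12}$$

From (7), (10) and (12) we deduce

$$F(t,z,q,p)\le-q/2-f^\sharp\cdot p-h^\sharp+C\Delta. \tag{13}$$

*Step 2. Averaging.* Choose $\Lambda\le C$ with $|D_xS|\le\Lambda-1$ and $|D_\zeta S|\le(\Lambda-1)\tau$. Put

$$G=S(t,\zeta,x)+\Lambda(|z-x|+\tau|z-\zeta|),\qquad\Psi(t,z)=-\tau^2\log\iint e^{-G/\tau^2}d\zeta\,dx.$$

For fixed $(t,z)$, let $\pi(\zeta,x)$ be the probability density proportional to $e^{-G/\tau^2}$, and let $\langle\cdot\rangle$ be the associated mean. Set $\bar f=\langle f^\sharp\rangle$ and $\bar h=\langle h^\sharp\rangle$. Then (i) holds. The Lipschitz properties of $\Psi$ and $\bar f$ follow from those of $G$ and $f$.

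The difference $G-S(t,z,z)$ lies between $1$ and $2\Lambda$ times $|z-x|+\tau|z-\zeta|$. Hence $|\Psi-S(t,z,z)|\le C\tau^2(1+|\log\tau|)$, which gives (ii).

Integration by parts gives

$$\langle D_xG\rangle=0,\qquad\langle(x-z)\cdot D_xG\rangle=\langle(\zeta-z)\cdot D_\zeta G\rangle=d\tau^2.$$

By the choice of $\Lambda$, we have $(x-z)\cdot D_xG\ge|x-z|$ and $(\zeta-z)\cdot D_\zeta G\ge\tau|\zeta-z|$. Therefore $\langle\Delta\rangle\le C\tau$. Moreover

$$D_zG=p-D_xG+O(\tau), \tag{14}$$

so that $\Psi_t=\langle q\rangle$ and $D\Psi=\langle p\rangle+O(\tau)$ almost everywhere. Put $\mathcal C=\langle(f^\sharp-\bar f)\cdot p\rangle$. Jensen's inequality and (13) yield

$$N\le-\mathcal C+C\tau. \tag{15}$$

We now differentiate $\bar f$ and use (14):

$$\begin{aligned}\tau^2\operatorname{div}_z\bar f&=\tau^2\langle\operatorname{div}_zf^\sharp\rangle-\langle(f^\sharp-\bar f)\cdot D_zG\rangle\\&\ge-\mathcal C+\langle f^\sharp\cdot D_xG\rangle-C\tau.\end{aligned}$$

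Since $D_xG$ is bounded and $\pi D_xG=-\tau^2D_x\pi$, relations (12) and (11) give

$$\langle f^\sharp\cdot D_xG\rangle\ge\tau^2\iint D_p\beta(t,\zeta,D_xS)\cdot D_x\pi\,d\zeta\,dx-C\tau\ge-C\tau.$$

Thus $\tau^2\operatorname{div}_z\bar f\ge-\mathcal C-C\tau$. Comparing with (15) proves (iii). $\square$

**Proof of Theorem 4.1.** Let $C_0$ be the constant of Lemma 4.2. Take $\tau=8C_0\varepsilon$, $\theta=\tau^2$ and $\xi=(-\frac12,-\bar f)$, and replace $\Psi$ by $\Psi+C_0\tau$.

By Lemma 4.2(i), $F(X,P)\ge\xi\cdot P-\bar h$ for all $P$. This shows that $N\ge0$ and that Definition 2.4(i) holds. For $\chi$ as in Definition 2.4 and $\varepsilon\le1/(8M)$, integration by parts and Lemma 4.2(iii) give

$$\int_Q\rho\Big(\xi\cdot\nabla\chi-\frac{N\chi}\theta\Big)\ge\int_Q\rho\chi\Big(\frac1{2\varepsilon}-M+\operatorname{div}_z\bar f-\frac N{\tau^2}\Big)\ge\frac1{4\varepsilon}\int_Q\rho\chi.$$

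We have a barrier with parameters $(2C_0\tau,1/4,\tau^2)$ and $N\le C$. Exchanging the players gives one for $(\check F,-W)$. Since $s=\tau^2(T+1)/\varepsilon=O(\varepsilon)$, Lemma 2.5 proves (8).

Let $R<\infty$, and suppose that a minimizer differs from $W$ by more than $(C+1)\varepsilon$ at a point of a given compact set. By Lipschitz continuity, the left side of (8) is then at least a positive multiple of $\varepsilon^{d+2}$. The right side is $C\varepsilon e^{-1/\varepsilon}$, so this is impossible for small $\varepsilon$. $\square$

The order $\varepsilon$ on the left side of (8) is optimal.

**Example 4.3.** Take $d=1$, $U=V=[-1,1]$, $f=u$, $g=v$, $h=k=0$, $l=(1-|z|)_+$ and $R\ge5$. Then $W=l$ and $F=|q|/2+|p|$. The competitor

$$l-\min\{1,4(T-t)/\varepsilon\}\,(l-1+\varepsilon)_+$$

pays at most $\frac12\varepsilon^2e^{T/\varepsilon}$ in the first term of $F$. It saves at least $(2e^{-1/4}+o(1))\varepsilon^2e^{T/\varepsilon}$ in the second. Hence $\inf E_\varepsilon\le E_\varepsilon(W)-\varepsilon^2e^{T/\varepsilon}$ for small $\varepsilon$.

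Let $\psi(z)$ be the projection of $-10z/\varepsilon$ onto $[-1,1]$. Write $|\varphi_z|\ge\psi l'+\psi(\varphi-l)_z$ and integrate by parts, using $\int|(e^{-|z|}\psi)'|\le4$. We obtain

$$E_\varepsilon(\varphi)\ge E_\varepsilon(W)-\frac12\varepsilon^2e^{T/\varepsilon}-\frac{20}\varepsilon\int_Q\rho\,(|\varphi-W|-\varepsilon/10)_+.$$

So the last integral tends to infinity along any family with $E_\varepsilon(\varphi_\varepsilon)\le\inf E_\varepsilon+1$.

## 5. Application to vectorial games

### 5.1. Vector cost functional and occupation measures

We keep the assumptions of Subsection 4.1, but $h,k,l$ now take values in $\mathbb R^n$, and we add a noise:

$$dZ_t=\big(f(t,Z_t,u)+g(t,Z_t,v)\big)\,dt+\sqrt{2\nu}\,d\mathbf B_t,\qquad Z_0=z_0.$$

Here $\nu>0$ and $\mathbf B$ is a Brownian motion in $\mathbb R^d$. For Borel feedbacks $u\colon Q\to U$ and $v\colon Q\to V$, Girsanov's theorem gives a solution which is unique in law. Let $\mathcal J(u,v)\in\mathbb R^n$ be the expectation of the cost (6) with $t_0=0$.

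Let $\mathcal L=\partial_t+\nu\Delta_z$, and let $\Gamma_t$ be the heat kernel of $\nu\Delta_z$. In this section the weight is

$$\varrho(t,z)=2^{d/2+1}e^{t/\varepsilon}\,\Gamma_{2t}(z-z_0).$$

Let $\mathcal T$ be the space of bounded continuous functions on $Q$ whose distributional derivatives $D\varphi$ and $\mathcal L\varphi$ are bounded. They satisfy Duhamel's formula

$$\varphi(t)=\Gamma_{T-t}*\varphi(T)-\int_t^T\Gamma_{s-t}*\mathcal L\varphi(s)\,ds. \tag{16}$$

For $\varphi\in\mathcal T^n$ we define, componentwise,

$$A^u\varphi=\tfrac12\mathcal L\varphi+f\cdot D\varphi+h,\qquad B^v\varphi=\tfrac12\mathcal L\varphi+g\cdot D\varphi+k.$$

Writing $\overrightarrow{\max}$ for the lexicographic maximum, we put

$$w_\varphi=\overrightarrow{\max}\big(\{-A^u\varphi:u\in U\}\cup\{B^v\varphi:v\in V\}\big),\qquad\mathcal E(\varphi)=\int_Q\varrho\,w_\varphi.$$

If an integrable vector function is $\gtrsim0$ almost everywhere, then so is its integral, with equality only if the function vanishes almost everywhere. To see this, consider its first component which is not almost everywhere zero. In particular, $\mathcal E$ is convex for the lexicographic order, in the sense of [4, Definition 3.1].

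For $\sigma\in\{-1,0,1\}$, let $\Theta^\sigma$ be the set of triples $(\gamma,\eta,\mu)$ with the following properties. The measures $\gamma$ on $Q\times U$ and $\eta$ on $Q\times V$ are nonnegative, and their marginals on $Q$ add up to $\varrho\,dt\,dz$. The measure $\mu$ on $\mathbb R^d$ is finite and signed, and for every $\varphi\in\mathcal T$

$$\int\big(\tfrac12\mathcal L\varphi+g\cdot D\varphi\big)d\eta-\int\big(\tfrac12\mathcal L\varphi+f\cdot D\varphi\big)d\gamma=\int\varphi(T,\cdot)\,d\mu-\frac\sigma2\varphi(0,z_0). \tag{17}$$

These sets are convex and do not depend on the costs. On them we consider the linear vector functional

$$J(\gamma,\eta,\mu)=\int k\,d\eta-\int h\,d\gamma+\int l\,d\mu.$$

### 5.2. Value, saddle points and exact linearization

**Theorem 5.1.** *There is $c_d>0$ such that the following holds whenever $0<\varepsilon\le c_d\nu/M^2$.*

(1) *The functional $\mathcal E$ has a unique lexicographic minimizer $W$ among the functions $\varphi\in\mathcal T^n$ with $\varphi(T,\cdot)=l$.*

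(2) *There are Borel feedbacks $\bar u,\bar v$ such that, for all Borel feedbacks $u,v$,*
$$\mathcal J(\bar u,v)\lesssim\mathcal J(\bar u,\bar v)=W(0,z_0)\lesssim\mathcal J(u,\bar v).$$

(3) *The lexicographic maxima of $J$ on $\Theta^{1}$ and $\Theta^{-1}$ are attained, and*
$$W(0,z_0)=\overrightarrow{\max}_{\Theta^{1}}\,J-\overrightarrow{\max}_{\Theta^{-1}}\,J.$$

The first step of the proof combines two known ideas: the successive restriction of actions, used in [5] for finite games, and verification for scalar games with noise (see [15]). For a vectorial Hamilton-Jacobi equation with one player, see [3].

**Proof.** *Step 1. The saddle point.* Start with $U_0=U$ and $V_0=V$. Given measurable multifunctions $U_{i-1},V_{i-1}$ on $Q$ with nonempty compact values, solve

$$\mathcal LW_i+\min_{u\in U_{i-1}(X)}(f\cdot DW_i+h_i)+\max_{v\in V_{i-1}(X)}(g\cdot DW_i+k_i)=0,\qquad W_i(T,\cdot)=l_i.$$

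The nonlinearity is Borel, bounded at $p=0$ and $2M$-Lipschitz in $p$. Since $\|D\Gamma_t\|_{L^1}\le C(\nu t)^{-1/2}$, the gradient of (16) defines a contraction for $DW_i$ in a supremum norm with an exponential weight in time. This gives a unique $W_i\in\mathcal T$.

Let $U_i(X)$ and $V_i(X)$ be the sets where the minimum and the maximum are attained. By the measurable maximum theorem [1, Theorem 18.19], the induction continues, and $U_n,V_n$ have Borel selections $\bar u,\bar v$. For $W=(W_i)$ we then have, almost everywhere and for all $u\in U$ and $v\in V$,

$$-A^uW\lesssim-A^{\bar u}W=w_W=B^{\bar v}W\gtrsim B^vW. \tag{18}$$

By interior parabolic regularity, the Itô-Krylov formula [17, Section 2.10] applies to each $W_i$. It gives

$$\mathcal J(u,v)-W(0,z_0)=\mathbb E\int_0^T(A^uW+B^vW)(t,Z_t)\,dt.$$

The law of $Z_t$ is absolutely continuous for $t>0$, so (18) gives the inequalities in (2).

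*Step 2. Optimal measures.* We have $\Gamma_t\le2^{d/2}\Gamma_{2t}$ and $|D\Gamma_t|\le C_d(\nu t)^{-1/2}\Gamma_{2t}$. The semigroup property yields

$$\Gamma_s(\cdot-z_0)\le\frac{\varrho(s)}2,\qquad\int_0^s|D\Gamma_{s-t}|*\varrho(t)\,dt\le C_d\sqrt{\frac{\pi\varepsilon}\nu}\,\varrho(s)\le\frac{\varrho(s)}{4M}. \tag{19}$$

The last inequality determines $c_d$. For a Borel function $m$ with $|m|\le\varrho$, put $Y[m]=(\varrho+m)\,g(\cdot,\bar v)-(\varrho-m)\,f(\cdot,\bar u)$. Consider the equation

$$m(s)=\sigma\Gamma_s(\cdot-z_0)-\int_0^s\operatorname{div}\big(\Gamma_{s-t}*Y[m](t)\big)\,dt. \tag{20}$$

We have $|Y[m]|\le2M\varrho$ and $|Y[m]-Y[m']|\le2M|m-m'|$. By (19), the right side of (20) preserves the condition $|m|\le\varrho$ and is a $\frac12$-contraction for the norm $\sup|m|/\varrho$. Let $m^\sigma$ be its fixed point. Note that $|m^0|\le\varrho/2$.

From (16), (20) and Fubini's theorem we obtain, for $\varphi\in\mathcal T$,

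$$\int_Q\big(m^\sigma\mathcal L\varphi+Y[m^\sigma]\cdot D\varphi\big)=\int\varphi(T,z)\,m^\sigma(T,z)\,dz-\sigma\varphi(0,z_0).$$

After division by $2$, this is (17) for the triple

$$\gamma^\sigma=\tfrac12(\varrho-m^\sigma)\,dX\,\delta_{\bar u(X)},\qquad\eta^\sigma=\tfrac12(\varrho+m^\sigma)\,dX\,\delta_{\bar v(X)},\qquad\mu^\sigma=\tfrac12m^\sigma(T,z)\,dz.$$

Thus this triple belongs to $\Theta^\sigma$.

*Step 3. Duality.* Let $(\gamma,\eta,\mu)\in\Theta^\sigma$, and let $\varphi\in\mathcal T^n$ satisfy $\varphi(T,\cdot)=l$. By (17) and the condition on the marginals,

$$J(\gamma,\eta,\mu)-\frac\sigma2\varphi(0,z_0)=\int B^v\varphi\,d\eta-\int A^u\varphi\,d\gamma\lesssim\mathcal E(\varphi). \tag{21}$$

By (18), equality holds for $\varphi=W$ and the triple of Step 2. Hence

$$\overrightarrow{\max}_{\Theta^\sigma}\,J=\mathcal E(W)+\frac\sigma2W(0,z_0).$$

Taking $\sigma=\pm1$ proves (3). Taking $\sigma=0$ in (21) gives $\mathcal E(W)\lesssim\mathcal E(\varphi)$.

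Suppose that $\mathcal E(\varphi)=\mathcal E(W)$. The densities $\varrho\pm m^0$ are positive, so equality in (21) forces $B^{\bar v}\varphi=w_\varphi=-A^{\bar u}\varphi$ almost everywhere. Each component $\psi$ of $\varphi-W$ then solves

$$\mathcal L\psi+\big(f(\cdot,\bar u)+g(\cdot,\bar v)\big)\cdot D\psi=0,\qquad\psi(T,\cdot)=0.$$

The contraction argument of Step 1 gives $\psi=0$. This proves (1). $\square$

For $n=1$, each maximum in Theorem 5.1(3) is a supremum of linear functions of the costs. We obtain the following.

**Corollary 5.2.** *For $\nu>0$, the scalar value is a difference of two finite sublinear functions of $(h,k,l)$. In particular, it has one-sided directional derivatives with respect to the costs.*

Without noise this conclusion fails, so there is no exact formula of this kind with sets independent of the costs.

**Example 5.3.** Let $\nu=0$, $T=2$, $U=V=[-1,1]$ and $h=k=0$. Consider $\dot x=\kappa(t)u$ and $\dot y=\kappa(t-1)v$, where $\kappa\ge0$ is Lipschitz, is supported in $[0,1]$ and has integral $1$. The value at time $0$ and at the origin is $\min_{|x|\le1}\max_{|y|\le1}l(x,y)$.

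The function $\omega(x)=x(2+\sin\log|x|)$, with $\omega(0)=0$, is increasing and Lipschitz. On the square take $l=xy_++(r-\omega(x))y_-$. For small $r\ge0$, the value is the solution $x_r$ of $x+\omega(x)=r$. The quotient $x_r/r=1/(3+\sin\log x_r)$ has no limit as $r\downarrow0$.

**Remark 5.4.** Theorem 5.1 does not rely on [4, Theorem 6.5], which does not hold as stated. Take $\dot x=u$ and $\dot y=v$ starting from the origin, with $U=V=[-1,1]$, $T=1$, no running cost, and $l=(xy,y)$ on the square. The open loop linearized cost is $(\bar x\bar y,\bar y)$, where $\bar x,\bar y\in[-1,1]$ are the means of the terminal measures. Its upper value is $(0,1)$ and its lower value is $(0,0)$. Fishburn [10] observed the same obstruction for matrix games.
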